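# The Expected-Projection Method Without Fixed Points: Convergence and Divergence of the Distances to the Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu [8] proved that the expected projection method (EPM), applied to a measurable family of closed convex sets with an integrable selector, converges weakly exactly when the expected projection operator has a fixed point. We ask whether the distances from the iterates $x^k$ to the individual sets converge even without a fixed point, as they do for finite families. If no selector is square-integrable, the iterates can move infinitely far from all the sets at once, in $\mathbf R^3$ but not in the plane. If a square-integrable selector exists, the distances converge almost everywhere provided that $\sum_k(\log\log k)^\gamma\|x^{k+1}-x^k\|^2<\infty$. Here $\gamma=2$ suffices in every separable Hilbert space, $\gamma=1$ suffices in finite dimension, and no summability condition is needed in the plane. Examples show that the factor $(\log\log k)^2$ is optimal in infinite dimension and that $\log\log k$ is optimal in every finite dimension at least 9.

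**Keywords:** Metric projection, Stochastic convex feasibility problem, Almost everywhere convergence, Weyl multiplier.

**Classification:** 47H09, 90C25, 40A30

## 1 Introduction

**1.1** Throughout, $(\Omega,\mathcal A,\mu)$ is a complete probability space, $H$ is a separable real Hilbert space, and $\omega\mapsto Q_\omega\subset H$ is a measurable mapping with nonempty closed convex values and an integrable selector. We write $P_\omega$ for the metric projection onto $Q_\omega$. An *EPM sequence* starts at an arbitrary $x^0\in H$ and satisfies

$$x^{k+1}=\mathbf P(x^k),\qquad \mathbf P(x)=\int_\Omega P_\omega(x)\,d\mu(\omega).$$

Put $\Delta^k=x^{k+1}-x^k$ and $d_k(\omega)=d(x^k,Q_\omega)$. We study the following distance problem.

**(DP):** *If $\mathbf P$ is not assumed to have a fixed point, under what conditions does $d_k(\omega)$ converge for almost every $\omega$?*

**1.2** Butnariu and Flåm [9] studied the EPM as a way of finding a point that lies in almost all the sets. Butnariu [8, Theorem 2.2] dropped the assumption that such a point exists. He showed that boundedness of an EPM sequence, its weak convergence, and the existence of a fixed point of $\mathbf P$ are equivalent. Weak convergence cannot be replaced here by strong convergence [4].

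One motivation in [8] is that rounding can make a consistent problem inconsistent. Accordingly, we call $Q$ *nearly consistent* if $\inf_z\int d(z,Q_\omega)\,d\mu=0$, and *uniformly nearly consistent* if $\inf_z\sup_\omega d(z,Q_\omega)=0$. In the second case, uniformly small translations give the sets a common point. Even then $\mathbf P$ may have no fixed point, but one would still hope that the iterates approach almost every set.

For finite families this is true. Bauschke and Borwein [3] proved that the displacements of alternating projections converge to the gap vector whether or not the gap is attained. Pierra's product space device [14] transfers this to averaged projections (see the survey [10]). Applied in $L^2(\Omega;H)$, the same device gives mean square convergence of $d_k$ when a square-integrable selector exists. It gives neither convergence almost everywhere nor any information about the merely integrable selectors allowed in [8]. Recent results on stochastic methods for inconsistent problems, such as [13], assume both square integrability and the existence of a least squares solution.

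The closest pointwise results concern linear operators. For hyperplanes with a square-integrable selector, the signed distances evolve under the powers of a positive semidefinite contraction of $L^2(\mu)$. Burkholder [7] and Gaposhkin [11, 12] related the pointwise ergodic theory of self-adjoint and normal contractions to orthogonal series. In that theory the Rademacher–Menshov theorem [1] produces squared iterated logarithms.

**1.3** Theorem 2.2 shows how far the result of [8] extends in the direction of (DP).

Square integrability, which is not needed for the convergence criterion of [8], turns out to be indispensable. Every distribution with finite mean and infinite second moment occurs as that of a selector's norm in a nearly consistent problem in $\mathbf R^3$ whose distances are unbounded almost everywhere.

With a square-integrable selector, the factor $(\log\log k)^2$ suggested by the linear theory is sufficient for arbitrary convex sets, and it is optimal in infinite dimension. In finite dimension a different law holds: $\log\log k$ suffices, and it is optimal already in $\mathbf R^9$. We do not know the optimal factor in dimensions 3 through 8.

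The proofs borrow several ideas. The reduction to dyadic times follows Stein [15]. Binary chaining and the travelling logarithmic peak come from the Rademacher–Menshov theory. The curve in Section 3.4 combines Assouad's snowflake embedding [2] with a paraproduct splitting [6]. Convex counterexamples built from prescribed data appear, by a different construction, in [5].

## 2 The convergence theorem

**2.1** The function $h_\omega=d^2(\cdot,Q_\omega)$ is convex, and its gradient $2(I-P_\omega)$ is 2-Lipschitz. Since $|h_\omega(x)-h_\omega(0)|\le\|x\|(\|x\|+2d(0,Q_\omega))$, the function

$$F(x)=\int\big(h_\omega(x)-h_\omega(0)\big)\,d\mu$$

is finite. Integrating the first order inequalities for $h_\omega$ gives

$$0\le F(y)-F(x)-2\langle x-\mathbf P(x),y-x\rangle\le\|y-x\|^2. \tag{1}$$

If $Q$ has a square-integrable selector, then $f=\int h_\omega\,d\mu$ is finite and differs from $F$ by a constant. Parts (i) and (iii) below are standard estimates for gradient descent.

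**Lemma.** *Let $\{x^k\}$ be an EPM sequence, and for $l<k$ put $\Sigma_{l,k}=\sum_{i=l}^{k-1}\|\Delta^i\|^2$. Then:*

*(i) $\|\Delta^k\|^2\le F(x^k)-F(x^{k+1})\le2\|\Delta^k\|^2$.*

*(ii) $\int(d_{k+1}-d_k)^2d\mu\le\|\Delta^k\|^2-\|\Delta^{k+1}\|^2$. In particular, $\|\Delta^k\|$ is nonincreasing.*

*(iii) $\|x^k-z\|^2+(k-l)(F(x^k)-F(z))\le\|x^l-z\|^2$ for all $z\in H$.*

*(iv) The oscillation of $F$ on $\operatorname{conv}\{x^l,\dots,x^k\}$ is at most $4\Sigma_{l,k}$, and $\int(d_k-d_l)^2d\mu\le16\Sigma_{l,k}$.*

**Proof.** Part (i) is (1) with $x=x^k$ and $y=x^{k+1}$. Firm nonexpansiveness of $P_\omega$ gives

$$(d_{k+1}-d_k)^2\le\|\Delta^k\|^2-\|P_\omega x^{k+1}-P_\omega x^k\|^2,$$

and (ii) follows by Jensen's inequality. By (i) and (1),

$$F(x^{i+1})-F(z)\le-2\langle\Delta^i,x^i-z\rangle-\|\Delta^i\|^2=\|x^i-z\|^2-\|x^{i+1}-z\|^2.$$

Summing and using the monotonicity of $F(x^i)$ proves (iii).

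If $z$ lies in the convex hull in (iv), then $\|x^l-z\|^2\le(k-l)\Sigma_{l,k}$. Hence $F(x^k)-\Sigma_{l,k}\le F(z)\le F(x^l)$, which together with (i) bounds the oscillation. Finally, convexity of the distance implies

$$\tfrac14\big(d(x,Q_\omega)-d(y,Q_\omega)\big)^2\le\tfrac12h_\omega(x)+\tfrac12h_\omega(y)-h_\omega\big(\tfrac{x+y}2\big). \tag{2}$$

Integrate this with $x=x^l$ and $y=x^k$. □

**2.2** In parts (B), (C1) and (C2) of the next result, the probability space is part of the construction.

**Theorem.**

**(A)** *Suppose that $Q$ has a square-integrable selector. Then $d_k$ converges in $L^2(\mu)$ to a function $d_\infty$ independent of $x^0$, and $\int d_\infty^2\,d\mu=\inf f$. The convergence holds almost everywhere in each of the following cases:*

*(A1) $\dim H\le2$;*

*(A2) $\dim H<\infty$ and $\sum_{k\ge3}(\log\log k)\|\Delta^k\|^2<\infty$;*

*(A3) $\sum_{k\ge3}(\log\log k)^2\|\Delta^k\|^2<\infty$.*

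**(B)** *Let $\dim H\ge9$. Put $\gamma=1$ if $\dim H<\infty$ and $\gamma=2$ otherwise. For every nonnegative sequence $w_k=o((\log\log k)^\gamma)$ there is a uniformly nearly consistent $Q$ in $H$, with a bounded selector, such that every EPM sequence satisfies*

$$\sum_kw_k\|\Delta^k\|^2<\infty,\qquad\int d_k^2\,d\mu\to0,\qquad\limsup_{k\to\infty}d_k=\infty\quad\text{a.e.}$$

**(C)** *For integrable selectors the following hold.*

*(C1) For each $p\in(1,2)$ there is a nearly consistent $Q$ in $\mathbf R^3$, with a selector in $L^q$ for all $q<p$, such that every finite subfamily has a common point and every EPM sequence satisfies*

$$\liminf_{k\to\infty}\ k^{-(2-p)/(4p)}\inf_{\omega\in\Omega}d_k(\omega)>0.$$

*(C2) Take any probability distribution on $[0,\infty)$ with finite mean and infinite second moment. There are a nearly consistent $Q$ in $\mathbf R^3$, with a selector whose norm has this distribution, and indices $k_m\to\infty$ such that $d_{k_m}\to\infty$ a.e. for every EPM sequence.*

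*(C3) If $\dim H\le2$, then every EPM sequence satisfies $\sup_k\int d_k\,d\mu<\infty$.*

**2.3** We record two consequences before giving the proof.

(j) By Fatou's lemma and (C3), dimension 3 is the smallest possible in (C1) and (C2).

(jj) The series in (A2) and (A3) can be controlled from the data. Suppose that $f$ is finite and that, for $\gamma\in\{1,2\}$ and some $\varepsilon>0$,

$$\inf_{\|z\|\le R}f(z)-\inf f=O\big((\log\log R)^{-\gamma-\varepsilon}\big).$$

Lemma 2.1(i) and (iii), with $\|z\|\le k^{1/4}$, give $\sum_{i\ge k}\|\Delta^i\|^2=O((\log\log k)^{-\gamma-\varepsilon})$. Summation by parts then shows that the series with exponent $\gamma$ converges.

The rest of this section proves (A) and (C3). The examples are constructed in Section 3.

**2.4** Assume that a square-integrable selector exists. Lemma 2.1 shows that $\sum_{i\ge k}\|\Delta^i\|^2\le f(x^k)$, that $f(x^k)\to\inf f$, and that $\{d_k\}$ is Cauchy in $L^2$. Applying (2) to two EPM sequences shows that their limits agree. This proves the first assertion of (A).

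Put

$$y^j=x^{2^j},\qquad\sigma_j=\Sigma_{2^j,2^{j+1}},\qquad\sigma(I)=\sum_{j\in I}\sigma_j,\qquad I_m=\{2^m,\dots,2^{m+1}-1\}.$$

By Cauchy–Schwarz and Lemma 2.1(ii), for $j\ge1$,

$$\int\max_{2^j\le k\le2^{j+1}}(d_k-d_{2^j})^2\,d\mu\le2^j\|\Delta^{2^j}\|^2\le2\sigma_{j-1}.$$

These bounds are summable. It therefore suffices in (A2) and (A3) to prove that $d_{2^j}\to d_\infty$ a.e.

The two hypotheses give $\sum_mm^\gamma\sigma(I_m)<\infty$ with $\gamma=1$ and $\gamma=2$, respectively. In either case, Lemma 2.1(iv) yields, for any choice of $j_m\in I_m$,

$$\sum_{m\ge1}\int(d_{2^{j_m}}-d_\infty)^2d\mu\le16\sum_{m\ge1}\sum_{m'\ge m}\sigma(I_{m'})<\infty. \tag{3}$$

Thus $d_{2^{j_m}}\to d_\infty$ a.e.

For $j\in I_m$, the set $\{2^m,\dots,j-1\}$ is a disjoint union of at most $m$ proper dyadic subintervals of $I_m$. These subintervals come in $m$ lengths, and those of each length partition $I_m$. Cauchy–Schwarz and Lemma 2.1(iv) therefore give

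$$\int\max_{j\in I_m}\big(d_{2^j}-d_{2^{2^m}}\big)^2d\mu\le16m^2\sigma(I_m).$$

Together with (3), this proves (A3).

**2.5** To prove (A2), we chain tangent functions in $L^1$ instead of values in $L^2$. Let $n=\dim H$.

For a dyadic interval $I\subset I_m$, put $K_I=\operatorname{conv}\{y^j:j\in I\}$. Among the simplices with vertices in $\{y^j:j\in I\}$, choose one of largest volume in the affine hull of $K_I$. Let $V_I$ be its vertex set, so that $|V_I|\le n+1$, and let $c_I$ be its barycenter. By maximality, every point of $K_I$ has barycentric coordinates in $[-1,1]$. Consequently,

$$\max_{K_I}|a|\le\sum_{v\in V_I}|a(v)|\quad\text{for every affine function }a. \tag{4}$$

Moreover, for $z\in K_I$ the point $z'=c_I-(z-c_I)/(n+1)$ has nonnegative barycentric coordinates, so $z'\in K_I$.

Let $a_{I,\omega}$ be the affine function tangent to $h_\omega$ at $c_I$, and put $e_{I,\omega}=h_\omega-a_{I,\omega}\ge0$. For $z\in K_I$, convexity and Lemma 2.1(iv) give

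$$\begin{aligned}\int e_{I,\omega}(z)\,d\mu&=f(z)-f(c_I)+(n+1)\langle\nabla f(c_I),z'-c_I\rangle\\&\le f(z)-f(c_I)+(n+1)\big(f(z')-f(c_I)\big)\le4(n+2)\sigma(I).\end{aligned}$$

If $J$ is one of the two halves of $I$, then $a_{J,\omega}-a_{I,\omega}=e_{I,\omega}-e_{J,\omega}$. By (4) for $J$,

$$\int\max_{K_J}|a_{J,\omega}-a_{I,\omega}|\,d\mu\le8(n+1)(n+2)\sigma(I).$$

Let $Z_m(\omega)$ be the sum of these maxima over all such pairs $J\subset I\subset I_m$. Then

$$\int Z_m\,d\mu\le16(n+1)(n+2)\,m\,\sigma(I_m),$$

so $Z_m\to0$ a.e. under the hypothesis of (A2).

Telescoping from $I_m$ down to $\{j\}$ gives $|h_\omega(y^j)-a_{I_m,\omega}(y^j)|\le Z_m(\omega)$ for all $j\in I_m$. Applying (4) to $a_{I_m,\omega}-d_\infty^2(\omega)$, we obtain

$$\max_{j\in I_m}|h_\omega(y^j)-d_\infty^2(\omega)|\le(n+2)Z_m(\omega)+\sum_{v\in V_{I_m}}|h_\omega(v)-d_\infty^2(\omega)|.$$

The last sum has at most $n+1$ terms, and its vertices do not depend on $\omega$. It tends to zero a.e. by (3). This proves (A2).

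**2.6** For (A1) and (C3) we may assume that $H=\mathbf R^2$. A bounded EPM sequence converges by [8, Theorem 2.2], and both claims are then immediate. So suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to e$ along a subsequence.

Since $F(x^k)\le F(x^0)$, convexity gives $F(x^0+se)\le F(x^0)$ for all $s\ge0$. Divide by $s^2$ and use dominated convergence. It follows that $\lim_{s\to\infty}d(x^0+se,Q_\omega)/s=0$ a.e. For these $\omega$, the convex function $d(\cdot,Q_\omega)$ is nonincreasing in the direction $e$. Choose orthonormal coordinates with $e=(1,0)$ and write $x^k=(s_k,t_k)$. Then $\partial_sh_\omega\le0$ for a.e. $\omega$, so $s_k$ is nondecreasing, and it tends to infinity.

*Proof of (C3).* Fix $k$. By symmetry, assume that $t_k\ge t_0$. Write $x^k-P_\omega x^k=(\alpha_\omega,\beta_\omega)$, so that $\alpha_\omega\le0$ and $\int(\alpha_\omega,\beta_\omega)\,d\mu=-\Delta^k$. If $\beta_\omega\le0$, the gradient inequality gives $h_\omega(x^k)\le h_\omega(x^0)$. Hence $\beta_\omega^-\le d_0(\omega)$, and

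$$\int d_k\,d\mu\le\int(-\alpha_\omega+\beta_\omega+2\beta_\omega^-)\,d\mu\le2\|\Delta^0\|+2\int d_0\,d\mu.$$

*Proof of (A1).* Let $\delta_\omega(t)$ be the distance from $t$ to the projection of $Q_\omega$ on the $t$-axis. As $s\to\infty$, $d((s,t),Q_\omega)$ decreases to $\delta_\omega(t)$, locally uniformly in $t$.

Suppose first that $\{t_k\}$ is bounded. Then $d_k(\omega)-\delta_\omega(t_k)\to0$ a.e. By the $L^2$ convergence, each cluster point $t$ of $\{t_k\}$ satisfies $\delta_\omega(t)=d_\infty(\omega)$ a.e. Using continuity and a countable dense set of cluster points, we can take the exceptional set independent of $t$. Thus $d_k\to d_\infty$ a.e.

Suppose now that $\{t_k\}$ is unbounded, say from above. Since $\int\delta_\omega^2(t_k)\,d\mu\le f(x^0)$, Fatou's lemma shows that almost every projected set is unbounded from above. Hence $\delta_\omega(t)\downarrow0$ as $t\to\infty$, and $\inf f=0$ by dominated convergence. It suffices to prove

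$$\int\sup_kd_k^2\,d\mu\le8f(x^0), \tag{5}$$

because the same inequality applies to every tail of the sequence and $f(x^l)\to0$.

Put

$$\bar t_k=\max_{i\le k}t_i,\qquad g_k=h_\omega(s_k,\bar t_k),\qquad v_k=(\bar t_{k+1}-\bar t_k)\,\partial_th_\omega(s_{k+1},\bar t_{k+1}).$$

Convexity and $\partial_sh_\omega\le0$ imply, for $i\le k$,

$$g_{k+1}\le g_i+(\bar t_{k+1}-\bar t_i)\,\partial_th_\omega(s_{k+1},\bar t_{k+1}).$$

Thus $g_{k+1}\le g_k+v_k$. If $v_k<0$, we even have $g_{k+1}\le\min_{i\le k}g_i+v_k$. The running minimum is nonnegative, so $\sum_kv_k^-\le g_0$.

When $\bar t_{k+1}>\bar t_k$, we have $(s_{k+1},\bar t_{k+1})=x^{k+1}$. Therefore $\int v_k\,d\mu\le2\|\Delta^k\|\,\|\Delta^{k+1}\|\le2\|\Delta^k\|^2$ for all $k$, and

$$\int\sup_kg_k\,d\mu\le f(x^0)+\sum_k\int(v_k+v_k^-)\,d\mu\le4f(x^0).$$

If $t_k\ge t_0$, convexity in $t$ and monotonicity in $s$ give $d_k^2\le\max(g_0,g_k)$. The indices with $t_k\le t_0$ are treated symmetrically. This proves (5). □

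## 3 Construction of the examples

In this section $c$ and $C$ denote positive constants which may change from line to line.

**3.1** *Moving away from every set: proof of (C1).* Let $\Omega=\{0\}\cup[1,\infty)$, with $\mu(\{0\})=\frac12$ and $\mu((r,\infty))=\frac12r^{-p}$ for $r\ge1$. Define

$$Q_0=\{(s,u,t):s,t\ge0,\ u^2\le2st\},\qquad Q_r=\{(s,u,t):u\ge r,\ t\le1\}.$$

The selector $\omega\mapsto(0,\omega,0)$ is in $L^q$ for $q<p$. The point $(R^2,R,1)$ belongs to $Q_\omega$ for all $\omega\le R$, and its mean distance to the sets is

$$\eta(R):=\int_{[1,\infty)}(r-R)^+d\mu(r).$$

The function $\eta$ is nonincreasing and equals $R^{1-p}/(2p-2)$ for $R\ge1$. So $Q$ is nearly consistent and every finite subfamily intersects. Also,

$$F(s,u,t)=\tfrac12d^2((s,u,t),Q_0)+\tfrac12\big((t-1)^+\big)^2-2\int_0^u\eta.$$

Write $x^k=(s_k,u_k,t_k)$ and $U_k=\max(u_k,1)$, and allow constants to depend on $p$ and $x^0$. We have $\int_0^{u_k}\eta\le CU_k^{2-p}$ and $F(x^k)+\Sigma_{0,k}\le F(x^0)$. For $k\ge1$, it follows that

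$$d_k(0)+t_k^+\le CU_k^{1-p/2},\qquad\|x^k\|\le Ck^{1/2}U_k^{1-p/2},\qquad\|\Delta^k\|\le Ck^{-1/2}U_k^{1-p/2}.$$

Comparison with $P_0x^k$ gives

$$u_k\le d_k(0)+\big(2\|x^k\|(t_k^++d_k(0))\big)^{1/2}\le Ck^{1/4}U_k^{1-p/2}.$$

Hence $U_k\le Ck^{1/(2p)}$, and so

$$\|\Delta^k\|\le Ck^{\frac1{2p}-\frac34},\qquad\eta(u_k)\ge ck^{\frac1{2p}-\frac12}. \tag{6}$$

The circular cone $Q_0$ is self-dual, so $(\alpha,\beta,\delta):=P_0x^k-x^k$ belongs to $Q_0$. The iteration reads

$$2\Delta^k=\big(\alpha,\ \beta+2\eta(u_k),\ \delta-(t_k-1)^+\big).$$

By (6), $|\beta|\ge\eta(u_k)$ for large $k$. Since $\beta^2\le2\alpha\delta$ and $\alpha\le2\|\Delta^k\|$, we obtain $\delta\ge ck^{(2-p)/(4p)}$. Finally, $d_k(0)\ge\delta$, and $d_k(r)\ge(t_k-1)^+\ge\delta-2\|\Delta^k\|$ for every $r\ge1$. □

**3.2** *Prescribing the distances.* The remaining examples use one coordinate as a clock. As it increases, constraints expire one after another, and the EPM nearly reaches a prescribed equilibrium before the next one expires.

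Let $(V,\nu)$ be a probability space with a measurable partition $B_1,B_2,\dots$, and let $E$ be a separable Hilbert space. For $m\ge1$ and $0\le j\le N_m$, suppose that we are given points $u_{m,j}\in E$ and bounded measurable functions $\rho_{m,j}:V\to[0,\infty)$ and $b_{m,j}:V\to E$ with the following properties.

* **(S1)** The functions $\rho_{m,j}$ and $b_{m,j}$ vanish outside $B_1\cup\dots\cup B_m$. Moreover, $u_{m,0}=0$, $b_{m,0}=0$, $\rho_{m,0}$ vanishes outside $B_m$, and $\zeta=\sum_m\rho_{m,0}$ is integrable.
* **(S2)** $\rho_{m,j}+\langle b_{m,j},u_{m,i}-u_{m,j}\rangle\le\rho_{m,i}$ on $V$ whenever $i<j$.
* **(S3)** $\int\rho_{m,j}b_{m,j}\,d\nu=0$.

Let $M_m\ge2^m$ be nondecreasing integers which bound $N_m+1$ and all of $\|u_{m,j}\|$, $\rho_{m,j}$ and $\|b_{m,j}\|$. Put

$$\hat\rho_{m,j}=\rho_{m,j}+\sum_{m'>m}\rho_{m',0}.$$

Give $\Omega=V\times\{-1,1\}$ the completed product of $\nu$ and the uniform measure. We regard functions on $V$ as functions on $\Omega$.

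**Lemma.** *There are integers $k_{m,j}\le\exp(M_m^9)$, increasing in lexicographic order and depending only on the sequences $\{M_m\}$ and $\{N_m\}$, and a mapping $Q$ in $\mathbf R\times E\times\mathbf R$ such that:*

*(i) $(0,0,\pm t)\in Q_{(v,\pm1)}$ whenever $t\ge\zeta(v)$.*

*(ii) For each $(m,j)$, some point $z$ satisfies $d(z,Q_\omega)\le\hat\rho_{m,j}(\omega)+M_m^{-3}$ for all $\omega$.*

*(iii) Every EPM sequence satisfies $\int(d_{k_{m,j}}-\hat\rho_{m,j})^2d\mu\le CM_m^{-2}$, with $C$ independent of $m$ and $j$. Consequently, $\max_j|d_{k_{m,j}}-\hat\rho_{m,j}|\to0$ a.e. as $m\to\infty$.*

**Proof.** Number the pairs $(m,j)$ lexicographically by $n=1,2,\dots$. Set $T_m=M_m^{5m}$ and $S_0=1$. For $n=(m,j)$ define

$$s_n=T_m^2S_{n-1},\qquad S_n=T_ms_n,\qquad k_n=T_ms_n^2.$$

Since $n\le mM_m\le M_m^2$, we have $k_n\le T_m^{6n}\le\exp(30M_m^4)\le\exp(M_m^9)$. Define

$$A_n(v,u)=\rho_{m,j}(v)+\langle b_{m,j}(v),u/T_m-u_{m,j}\rangle,$$

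$$G_v(s,u)=\sup_n\big(A_n(v,u)-s/S_n\big),\qquad Q_{(v,\pm1)}=\{(s,u,t):\pm t\ge G_v(s,u)\}.$$

By (S2), $A_n(v,0)\le\rho_{m,0}(v)\le\zeta(v)$. This proves (i). The function $G_v$ is finite, convex and Lipschitz, and it depends measurably on $v$. Hence $Q$ is measurable, with nonempty closed convex values.

Fix $n=(m,j)$ and write $\hat\rho=\hat\rho_{m,j}$, $\varepsilon=M_m^{-3}$ and $z=(s_n,T_mu_{m,j},0)$. We bound $A_{n'}(v,T_mu_{m,j})$ for each $n'=(m',j')$.

* If $n'<n$, it is at most $3M_m^2T_m\le T_m^2\le s_n/S_{n'}$.
* If $m'=m$ and $j'\ge j$, it is at most $\rho_{m,j}(v)$, by (S2).
* If $m'>m$, it is at most $\rho_{m',0}(v)+M_{m'}^2T_m/T_{m'}\le\rho_{m',0}(v)+\varepsilon$.

Thus $G_v(s_n,T_mu_{m,j})\le\hat\rho(v)+\varepsilon$, which proves (ii).

Next we construct affine minorants of the distances. If $v\in B_1\cup\dots\cup B_m$, take $m'=m$ and $n'=n$. If $v\in B_{m'}$ with $m'>m$, take $n'=(m',0)$. For $\omega=(v,\pm1)$, put

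$$\lambda_\omega(s,u,t)=(1-M_{m'}^{-8})\big(A_{n'}(v,u)-s/S_{n'}\mp t\big).$$

The second factor has a gradient of squared norm at most $1+2M_{m'}^{-8}$. So $\lambda_\omega$ is 1-Lipschitz. It is nonpositive on $Q_\omega$, and therefore $\lambda_\omega\le d(\cdot,Q_\omega)$. Also,

$$\lambda_\omega(z)\ge\hat\rho(v)-M_{m'}^{-7}-T_m^{-1}\ge\hat\rho(v)-\varepsilon.$$

Let $g=\int\hat\rho\,\nabla\lambda_\omega\,d\mu$. Its $t$-component vanishes by symmetry, and its $u$-component vanishes by (S1) and (S3). Hence

$$\|g\|\le\|\hat\rho\|_1/S_n,\qquad\|\hat\rho\|_1\le M_m+\|\zeta\|_1.$$

For $k=k_n$ we have, pointwise,

$$\begin{aligned}h_\omega(x^k)-h_\omega(z)&\ge(d_k-\hat\rho)^2+2\hat\rho\,(d_k-\hat\rho)-2\varepsilon\hat\rho-\varepsilon^2\\&\ge(d_k-\hat\rho)^2+2\hat\rho\,\langle\nabla\lambda_\omega,x^k-z\rangle-4\varepsilon\hat\rho-\varepsilon^2.\end{aligned}$$

Integrate, apply Lemma 2.1(iii) with $l=0$, and use $2\|g\|a-a^2/k\le k\|g\|^2$ with $a=\|x^k-z\|$. This gives

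$$\int(d_k-\hat\rho)^2d\mu\le\frac{\|x^0-z\|^2}k+k\|g\|^2+4\varepsilon\|\hat\rho\|_1+\varepsilon^2.$$

Since $\|z\|\le2s_n$, the first two terms are at most $CM_m^2/T_m$. The last two are at most $CM_m^{-2}$. This proves the bound in (iii). Its last assertion follows from $\sum_m(N_m+1)M_m^{-2}<\infty$. □

**3.3** *Necessity of square integrability: proof of (C2).* Let $\xi$ be a random variable on $(V,\nu)$ with the given distribution. Choose $0=a_0<a_1<\dots\to\infty$ so that the sets $B_m=\{a_{m-1}\le\xi<a_m\}$ satisfy

$$\vartheta_m:=\Big(\int_{B_m}\xi^2d\nu\Big)^{1/2}\ge m.$$

Take $E=\mathbf R$, $N_m=1$ and $u_{m,1}=1$. For $m=1$ let all the functions be zero. For $m\ge2$, put $\pi_m=\nu(B_1\cup\dots\cup B_{m-1})>0$ and $\rho_{m,0}=\xi1_{B_m}$, and define

$$(\rho_{m,1},b_{m,1})=\begin{cases}\dfrac{\vartheta_m}{2\sqrt{\pi_m}}\,(1,1)&\text{on }B_1\cup\dots\cup B_{m-1},\\[2mm]\dfrac\xi2\,(1,-1)&\text{on }B_m,\\[1mm](0,0)&\text{elsewhere.}\end{cases}$$

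Conditions (S1)–(S3) hold, with equality in (S2). By Lemma 3.2, $(0,0,\pm\xi)$ is a selector. Part (ii) of that lemma with $j=0$ shows that $Q$ is nearly consistent. Since $\rho_{m,1}\ge m/2$ on $B_1\cup\dots\cup B_{m-1}$, part (iii) gives $d_{k_{m,1}}\to\infty$ a.e. □

**3.4** *A curve in $\mathbf R^7$.* Let $\mathbf T=\mathbf R/\mathbf Z$, with Lebesgue measure and the usual distance $|\tau-a|$. Fix

$$\alpha=\tfrac{11}{20},\qquad\beta=\tfrac25,\qquad\theta=\alpha+\beta=\tfrac{19}{20}.$$

**Lemma.** *There are a continuous curve $y:\mathbf T\to\mathbf R^7$ and affine functions $\ell_\tau$ on $\mathbf R^7$, depending continuously on $\tau\in\mathbf T$, such that $\ell_\tau(0)\ge1$ and the kernel $K(\tau,a)=\ell_\tau(y(a))$ satisfies $K\le\frac12$ and*

$$c|\tau-a|^\theta\le K(\tau,a)\le C|\tau-a|^\theta, \tag{7}$$

$$|K(\tau,a')-K(\tau,a)|\le C\big(|a-a'|^\theta+|\tau-a|^\beta|a-a'|^\alpha\big). \tag{8}$$

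**Proof.** Let $q\ge2$ be an integer to be chosen. For $j\ge0$ put $e_j(a)=(\cos2\pi q^ja,\sin2\pi q^ja)$. Define $\Phi,\Psi:\mathbf T\to(\mathbf R^2)^3$ by

$$\Phi_r=\sum_{j\equiv r}q^{-\alpha j}e_j,\qquad\Psi_r=\sum_{l\equiv r}q^{-\beta l}e_l\qquad(r=0,1,2),$$

where congruences are modulo 3. Set $K_0(\tau,a)=\sum_{j\equiv l}q^{-\alpha j-\beta l}c_{jl}$, where

$$c_{jl}=\begin{cases}\langle e_l(\tau),e_j(\tau)-e_j(a)\rangle,&l\ge j,\\ \langle e_l(a)-e_l(\tau),e_j(a)\rangle,&l<j.\end{cases}$$

Then $K_0(a,a)=0$, and there are continuous functions $\chi,\varphi$ with

$$K_0(\tau,a)=\chi(\tau)+\varphi(a)-\langle\Psi(\tau),\Phi(a)\rangle. \tag{9}$$

Let $\tau\ne a$ and put $\delta_j=\|e_j(\tau)-e_j(a)\|$. Since $c_{jj}=\delta_j^2/2$ and $|c_{jl}|\le\delta_{\min(j,l)}$, summing the off-diagonal terms gives

$$\Big|K_0(\tau,a)-\tfrac12\sum_jq^{-\theta j}\delta_j^2\Big|\le4q^{-6/5}\sum_jq^{-\theta j}\delta_j. \tag{10}$$

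Choose $J\ge0$ so that $v=q^J|\tau-a|$ lies in $(\frac1{2q},\frac12]$. Then $\delta_J\ge4v$ and $\delta_j\le\min(2,2\pi q^{j-J}v)$. Splitting the sum at $J$ gives

$$\sum_jq^{-\varrho j}\delta_j\le Cq^{-\varrho J}(v+q^{-\varrho})\qquad(\varrho\in\{\alpha,\beta,\theta\}), \tag{11}$$

with $C$ independent of $q$. By (10), (11) and $v>1/(2q)$,

$$K_0(\tau,a)\ge q^{-\theta J}v^2\big(8-Cq^{-1/5}-Cq^{-3/20}\big).$$

Fix $q$ so large that the last factor is at least 1. This proves the lower bound in (7) for $K_0$. The upper bound follows from (10) and (11).

By (11), $\Phi$ and $\Psi$ are Hölder continuous with exponents $\alpha$ and $\beta$. So (8) for $K_0$ follows from the identity

$$K_0(\tau,a')-K_0(\tau,a)=K_0(a,a')+\langle\Psi(a)-\Psi(\tau),\Phi(a')-\Phi(a)\rangle,$$

which is a consequence of (9). Finally, choose $c_0>0$ with $c_0K_0\le\frac12$, and put

$$y(a)=(\varphi(a)-R,\Phi(a)),\qquad\ell_\tau(y_1,y')=c_0\big(\chi(\tau)+R+y_1-\langle\Psi(\tau),y'\rangle\big).$$

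Then $K=c_0K_0$, and $\ell_\tau(0)\ge1$ for large $R$. □

**3.5** *A travelling peak.* The functions $r_j$ below have a peak of height of order $m$ which travels once around the circle. They are balanced, in the sense of (S3), by constants $D_j$ of size only $O(\sqrt m)$ in $\mathbf R^7$ and $O(1)$ in $\ell^2$. This difference accounts for the two exponents.

**Lemma.** *Let $(E,\gamma)$ be $(\mathbf R^7,1)$ or $(\ell^2,2)$, let $m\ge1$, and put $N=2^m$. For $0\le j\le N$ there are vectors $u_j,\bar p_j\in E$, numbers $D_j>0$, and continuous functions $r_j:\mathbf T\to[0,m]$ and $p_j:\mathbf T\to E$, with $u_0,\bar p_0,r_0,p_0$ all zero, such that:*

*(i) For $i<j$, $\ r_j+\langle p_j,u_i-u_j\rangle\le r_i$ and $D_j+\langle\bar p_j,u_i-u_j\rangle\le D_i$.*

*(ii) $D_j\bar p_j+\int r_jp_j\,d\tau=0$.*

*(iii) $\max_jr_j(\tau)\ge m/2-C$ for every $\tau$, and $D_j^2\le Cm^{2-\gamma}$.*

*(iv) $\|u_j\|$, $\|p_j\|$ and $\|\bar p_j\|$ are at most $CN$.*

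*The constant $C$ is absolute.*

**Proof.** For $1\le j\le N$ put

$$a_j=j/N,\qquad L_j(\tau)=K(\tau,a_j)+1/N\in[1/N,1],\qquad r_j=-\log L_j.$$

By (7), $\min_jL_j(\tau)\le CN^{-\theta}$, which proves the first part of (iii). Since $\theta<1$, (7) also gives

$$G_j:=\int r_j^2\,d\tau\le C,\qquad\int\frac{r_j}{L_j}\,d\tau\le C. \tag{12}$$

For $1\le i<j$ write $\delta=(j-i)/N$. We claim that

$$\int\frac{(L_i-L_j)^2}{L_iL_j}\,d\tau\le C\delta. \tag{13}$$

Let $\delta'=|a_i-a_j|\le\delta$. Where $|\tau-a_j|\ge2\delta'$, (7) and (8) bound the integrand by $C(\delta'/|\tau-a_j|)^{2\alpha}$. Elsewhere it is at most

$$|L_i-L_j|(L_i^{-1}+L_j^{-1})\le C\delta'^{\,\theta}\big(|\tau-a_i|^{-\theta}+|\tau-a_j|^{-\theta}\big).$$

Each region contributes at most $C\delta'$, because $2\alpha>1$ and $\theta<1$. This proves (13).

For $X>0$, both $\log^2X$ and $X-1-\log X$ lie between $0$ and $(X-1)^2/X$. Taking $X=L_i/L_j$ and using (12) and (13), we obtain

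$$\int(r_i-r_j)^2d\tau\le C\delta,\qquad|G_i-G_j|\le C\sqrt\delta. \tag{14}$$

We now choose $u_j$ and $p_j$ for $j\ge1$, and estimate the gaps $\Gamma_{ij}=r_i-r_j-\langle p_j,u_i-u_j\rangle$.

If $E=\ell^2$, let $u_1,\dots,u_N$ be orthonormal and put $p_j=\sum_ir_iu_i$. Then every $\Gamma_{ij}$ is zero.

If $E=\mathbf R^7$, put $u_j=y(a_j)$ and $p_j(\tau)=-\nabla\ell_\tau/L_j(\tau)$. For $i\ge1$ we then have $\Gamma_{ij}=X-1-\log X$. Since $\ell_\tau(0)\ge1$, we also have

$$0\le\Gamma_{0j}=\log L_j+\frac{\ell_\tau(0)+1/N}{L_j}-1\le\frac C{L_j}.$$

In both cases the first inequality of (i) holds. By (12), (13) and $r_j\le m$,

$$\int r_j\Gamma_{ij}\,d\tau\le Cm^{2-\gamma}\delta\quad(1\le i<j),\qquad\int r_j\Gamma_{0j}\,d\tau\le C. \tag{15}$$

Let $\Lambda=C_1m^{2-\gamma}$, where $C_1\ge1$ is a large absolute constant. In particular, we require $G_j\le\Lambda/4$. Put $D_0=2\sqrt\Lambda$ and, for $j\ge1$,

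$$D_j=\big(\Lambda(2-j/N)-G_j\big)^{1/2},\qquad\bar p_j=-D_j^{-1}\int r_jp_j\,d\tau.$$

Then $\frac34\Lambda\le D_j^2\le2\Lambda$ for $j\ge1$, and (ii)–(iv) hold. The second inequality of (i) is equivalent to

$$\int r_j(r_j-r_i+\Gamma_{ij})\,d\tau\le D_j(D_i-D_j). \tag{16}$$

For $i=0$, the left side is at most $C$ and the right side is at least $\Lambda/2$. For $i\ge1$, (14) and (15) bound the left side by $\frac12(G_j-G_i)+Cm^{2-\gamma}\delta$. On the other hand,

$$(D_i-D_j)^2\le\frac{(\Lambda\delta+C\sqrt\delta)^2}{3\Lambda}\le\tfrac23\Lambda\delta+C\delta,$$

and therefore

$$D_j(D_i-D_j)=\tfrac12(D_i^2-D_j^2)-\tfrac12(D_i-D_j)^2\ge\tfrac12(G_j-G_i)+(\Lambda/6-C)\delta.$$

The constants $C$ in these estimates do not depend on $C_1$. So (16) holds when $C_1$ is large enough. □

**3.6** *Optimality of the multipliers: proof of (B).* It suffices to work in $\mathbf R\times E\times\mathbf R$, with $E$ as in Lemma 3.5. Larger finite dimensions are obtained by taking the product of every set with a Euclidean space. Replacing $w_k$ by $1+\max_{i\le k}w_i$, we may assume that $w_k$ is nondecreasing and at least 1.

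Put $N_m=2^m$ and $M_m=C_22^m$. Choose the integer $C_2\ge2$ so that $M_m$ bounds all the data of Lemma 3.5. These choices fix the integers $k_{m,j}$ of Lemma 3.2, and $\log\log k_{m,j}=O(m)$. Hence

$$W_m:=w_{k_{m+1,0}}=o(m^\gamma).$$

Choose $2\le m_1<m_2<\cdots$ with $W_{m_i}\le8^{-i}m_i^\gamma$. Set $\kappa_{m_i}=i/m_i$, and set $\kappa_m=0$ for all other $m$.

Choose positive numbers $\nu_m$ with sum 1 and $\nu_{m_i}\ge2^{-i-1}$. Let $V$ be the union of the circles $B_m=\{m\}\times\mathbf T$, where $B_m$ carries $\nu_m$ times Lebesgue measure. Put $\pi_m=\nu_1+\dots+\nu_{m-1}$. Using the data of Lemma 3.5 for each $m$, define $u_{m,j}=u_j$ and

$$(\rho_{m,j},b_{m,j})=\begin{cases}\kappa_m\,(r_j,p_j)&\text{on }B_1\cup\dots\cup B_{m-1},\\ \kappa_m\sqrt{\pi_m/\nu_m}\,(D_j,\bar p_j)&\text{on }B_m,\\(0,0)&\text{elsewhere.}\end{cases}$$

Conditions (S2) and (S3) follow from parts (i) and (ii) of that lemma. Since $m_i^2\ge m_i^\gamma\ge8^i$, both scaling factors are at most 1, so $M_m$ is an admissible bound.

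Put $\phi_m=\int\rho_{m,0}^2\,d\nu\le C\kappa_m^2m^{2-\gamma}$. Then

$$W_{m_i}\phi_{m_i}\le Ci^28^{-i},\qquad\sup\rho_{m_i,0}^2=\phi_{m_i}/\nu_{m_i}\le Ci^24^{-i}. \tag{17}$$

In particular, $\zeta$ is bounded and (S1) holds.

Let $Q$ be given by Lemma 3.2. It has a bounded selector. Part (ii) of that lemma with $j=0$, together with (17), shows that $Q$ is uniformly nearly consistent. Hence $\inf f=0$, and $\int d_k^2\,d\mu\to0$ by (A).

On $B_1\cup\dots\cup B_{m_i-1}$ we have $\max_j\rho_{m_i,j}\ge i/2-C$. By Lemma 3.2(iii), every EPM sequence therefore satisfies $\limsup_kd_k=\infty$ a.e.

It remains to bound the weighted series. Lemma 3.2(iii) with $j=0$ gives

$$\sum_{k\ge k_{m,0}}\|\Delta^k\|^2\le f(x^{k_{m,0}})\le C\sum_{m'\ge m}(\phi_{m'}+4^{-m'}).$$

Set $W_0=0$. Summation by parts and (17) now yield

$$\sum_{k\ge k_{1,0}}w_k\|\Delta^k\|^2\le\sum_{m\ge1}(W_m-W_{m-1})\sum_{k\ge k_{m,0}}\|\Delta^k\|^2\le C\sum_{m\ge1}W_m(\phi_m+4^{-m})<\infty.$$

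This completes the proof of Theorem 2.2. □
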